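\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\Ball}{Ball}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ol}{\mathcal{O}}

\title{\(p\)-median location interdiction on general graphs with twice the budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \(p\)-median location interdiction, edges of total cost at most \(B\) are deleted from an undirected graph so as to maximize the optimal \(p\)-median value of the remaining graph. Interdiction costs are positive integers.

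We give a randomized algorithm which, for arbitrary graphs, edge lengths and \(p\), spends at most \(2B\) and comes within a factor \(\Ol(\log B)\) of the best value attainable with budget \(B\). Its running time is \(2^{\poly(B)}\) times a polynomial in the input size. On graphs excluding a fixed minor, the factor is constant. For general graphs, we also prove that doubling the budget is necessary under the randomized Gap Exponential Time Hypothesis: with budget \((2-\varepsilon)B\), no algorithm that is fixed-parameter in \(B\) achieves a factor depending only on \(B\), or even the factor \(n^{\gamma}\) for some \(\gamma=\gamma(\varepsilon)>0\).
\end{abstract}

\section{Introduction}\label{sec:intro}
Depots, hospitals and servers should be placed close to their users. The standard model for this task in a network is the \(p\)-median problem: choose \(p\) vertices so that the total distance from all vertices to their nearest chosen vertex is minimal. The problem is \(\mathsf{NP}\)-hard on general graphs and polynomially solvable on trees (cf.~\cite{KH}). On every graph, it can be approximated within a constant factor (cf.~\cite{JV}).

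Interdiction problems measure how much an opponent with a limited budget can damage such a system; see \cite{SS} for a survey. There are two basic ways of doing damage. The first is to force detours, as in \textit{shortest path interdiction}. This problem is \(\mathsf{NP}\)-hard \cite{BGV}, and for unit lengths it is fixed-parameter tractable in the budget and the target length together \cite{GT}. The second is to break the network apart, as in the \textit{minimum \(k\)-cut problem}. This problem has a polynomial-time \(2\)-approximation \cite{SV}, and it can be solved exactly in fixed-parameter time in the size of the cut \cite{KT}.

Location and interdiction have been combined in several ways. Existing facilities are attacked in \cite{CSM}, and the edges leading to them in \cite{FR}. We study the model in which edges are deleted first and the locator then solves a \(p\)-median problem. Here both ways of doing damage occur at once, at many distance scales, and the locator adapts to them. The unit cost case is \(\mathsf{NP}\)-hard to approximate within some constant \cite{BTV}, and the general problem is \(\Sigma_2^p\)-complete \cite{Fr}. For the latter reason, Leiß, Heller, Schäfer, Streicher and Ruzika \cite{LHSSR} turned to trees (see also \cite{Le}). They prove \(\mathsf{NP}\)-completeness there, solve several cases on paths and trees with \(p=B+1\), and observe that a constant budget \(B\) can be handled by trying all \(n^{\Ol(B)}\) strategies. To our knowledge, no approximation guarantee for general graphs has been published that avoids this enumeration.

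\paragraph{Our contribution}
We keep the budget as a parameter and drop all restrictions on the graph and on \(p\). We determine how much additional budget is needed to obtain an approximation factor that does not grow with the size of the network.
\begin{itemize}
\item With budget \(2B\), a randomized algorithm achieves the factor \(\Ol(\log B)\) in time \(2^{\poly(B)}\) times a polynomial. On planar graphs, and on graphs excluding any fixed minor, it achieves a constant factor (Theorem~\ref{thm:main}).
\item With budget \((2-\varepsilon)B\), no algorithm with running time \(f(B)\) times a polynomial achieves a factor \(g(B)\,n^{\gamma(\varepsilon)}\) on general graphs, for any functions \(f\) and \(g\). This assumes the randomized Gap Exponential Time Hypothesis (Theorem~\ref{thm:hard}).
\end{itemize}
The second result is not inherited from minimum \(k\)-cut, which needs no additional budget in fixed-parameter time. Its source is that one deleted edge can isolate customers at many distance scales simultaneously.

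The algorithm uses several ideas from other areas. Discarding random parts of a graph in order to avoid unknown failures follows \cite{WY}. Ordering candidate edges in lists and pruning them is in the spirit of flow-augmentation \cite{KKPW}. We also use the radii of \cite{MP}, average-distance embeddings into the line as in \cite{Ra}, and random separation \cite{CCC}.

\paragraph{Outline}
Section~\ref{sec:prelim} defines the problem and lists the known results we use. Section~\ref{sec:complexity} proves the lower bound. In Section~\ref{sec:region}, we show how to imitate an unknown interdiction strategy around a given set of vertices. Section~\ref{sec:general} builds the algorithm from this step. Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries and problem formulation}\label{sec:prelim}
Let \(G=(V,E)\) be an undirected graph with \(n\geq4\) vertices, lengths \(\ell\colon E\to\mathbb Z_{\geq0}\) and interdiction costs \(b\colon E\to\mathbb Z_{>0}\). For \(F\subseteq E\), we write \(d_F\) for the distance in \(G-F\), both between vertices and between sets. For \(1\leq p<n\), let
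\[
\val(F)=\min_{X\subseteq V,\ |X|\leq p}\ \sum_{v\in V}d_F(v,X).
\]
This value is monotone in \(F\). It is infinite if and only if \(G-F\) has more than \(p\) components.

\begin{center}
\begin{tabular}{p{0.13\linewidth}p{0.78\linewidth}}
\multicolumn{2}{l}{\(p\)-median location interdiction problem}\\
\textsc{Instance:}& Graph \(G\), lengths \(\ell\), costs \(b\), number of locations \(p\), and an integer budget \(B\geq2\).\\
\textsc{Task:}& Find \(F\subseteq E\) with \(b(F)\leq B\) that maximizes \(\val(F)\).
\end{tabular}
\end{center}
The optimal value is denoted by \(\OPT\) and the encoding length of the instance by \(|I|\). Every feasible \(F\) has at most \(B\) edges.

We call a probability \emph{fair} if it is at least \((\log_2 n)^{-\poly(B)}\). A product of \(\poly(B)\) fair probabilities is fair. Since \((\log_2 n)^s=\Ol(2^{s^2}n)\), a fair success probability becomes constant after \(2^{\poly(B)}n\) repetitions. To \emph{guess} a quantity means to choose it uniformly at random from its possible values. Powers of two may have negative exponents, and distinct points of a metric space may have distance zero. We write \(x_+=\max\{x,0\}\).

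In a finite metric space \((P,d)\) with weights \(w\), let \(\cost(Z)=\sum_{v\in P}w(v)d(v,Z)\) for \(\emptyset\neq Z\subseteq P\). The space has \emph{padding} \(\beta\geq1\) if, for all weights and all \(\Delta>0\), there are disjoint subsets of diameter at most \(\Delta\) and pairwise distance at least \(\Delta/\beta\) which together carry at least half of the weight. We use the following results.
\begin{description}
\item[(K1)] An edge set whose removal leaves at least \(p+1\) components, and whose cost is at most twice the minimum, can be found in polynomial time \cite{SV}.
\item[(K2)] The \(p\)-median problem has a polynomial-time constant-factor approximation. Moreover, if \(s|Z_1|+(1-s)|Z_2|=p\) with \(s\in[0,1]\), then some \(Z\) with \(|Z|\leq p\) has \(\cost(Z)\leq2\bigl(s\cost(Z_1)+(1-s)\cost(Z_2)\bigr)\) \cite{JV}.
\item[(K3)] For \(\delta>0\), one can sample in polynomial time a partition of \(V\) into clusters, each spanned by a tree of diameter at most \(\delta\), such that every edge \(e\) joins different clusters with probability \(\Ol(\ell(e)\log n/\delta)\) \cite{Ba}.
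\item[(K4)] Metric spaces with at most \(m\geq2\) points have padding \(\Ol(\log m)\) \cite{CKR}. Vertex subsets of graphs excluding a fixed minor have padding \(\Ol(1)\) \cite{KPR,FT}.
\item[(K5)] The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some \(\delta,\varepsilon>0\), no randomized \(\Ol(2^{\delta n})\)-time algorithm distinguishes satisfiable 3-SAT formulas with \(n\) variables and \(\Ol(n)\) clauses from those in which every assignment violates an \(\varepsilon\)-fraction of the clauses. It implies the following \cite[Section~5]{CCK}. For every \(C\) there is an \(r\) such that, for every fixed \(q\geq r\), no randomized \(\Ol(|V(H)|^C)\)-time algorithm distinguishes graphs \(H\) with a clique of size \(q\) from graphs without a subgraph \(K_{r,r}\).
\end{description}

\section{Complexity results}\label{sec:complexity}
In our hard instances, a group of customers is isolated by cutting a fixed number of paths. The paths of different groups are nested, so that one deleted edge can serve several groups. If a given graph has a large clique, this saves almost half of the budget. If the graph has no large biclique, it saves almost nothing.

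The nesting is described by a \emph{pattern} with parameters \(t,a,m\). It has layers \(1,\dots,t\). Layer \(i\) consists of \(2^{i-1}m\) \emph{positions}, and every position owns \(2a\) \emph{slots}. Each slot in a layer \(i<t\) has two children, which are slots of one and the same position in layer \(i+1\). Each slot in a layer \(i>1\) has exactly one parent.

\begin{lemma}\label{lem:pattern}
For all \(t\) and \(a\) there is an \(\eta>0\) such that, for every \(m\), some pattern has the following property. For every set \(S\) of at most \(\eta m\) positions, at most \(2t|S|\) slots of \(S\) have a proper descendant among the slots of \(S\).
\end{lemma}
\begin{proof}
Split the slots of every position into \(a\) pairs. For each \(i<t\), choose an independent random bijection from the pairs of layer \(i+1\) to the slots of layer \(i\). These bijections define the parents.

Fix \(i\) and a set \(S\) of \(s\leq m\) positions, and condition on all other bijections. At most \(2as\) pairs of layer \(i+1\) contain a slot of \(S\) or an ancestor of one. The probability that \(2s\) of them are mapped to slots of \(S\) is at most \(\binom{2as}{2s}(s/m)^{2s}\leq(\mathrm eas/m)^{2s}\). There are at most \((\mathrm e2^tm/s)^s\) sets \(S\) of size \(s\). The property thus fails with probability at most \(t\sum_{s\geq1}(\mathrm e^32^ta^2\eta)^s\), which is less than one for small \(\eta\).
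\end{proof}

\begin{theorem}\label{thm:hard}
Assume randomized Gap-ETH. For every \(\varepsilon\in(0,1)\) there is a \(\gamma>0\) such that, for all functions \(f\) and \(g\), no randomized algorithm with running time \(f(B)|I|^{\Ol(1)}\) finds with probability at least \(1/2\) a set \(F\) with
\[
b(F)\leq(2-\varepsilon)B\qquad\text{and}\qquad\val(F)\geq\frac{\OPT}{g(B)\,n^\gamma}.
\]
This holds even for instances with \(p\leq B\), finite \(\OPT\) and costs in \(\{1,2B\}\).
\end{theorem}
\begin{proof}
Choose integers \(t,h,a\) with \(2^{1-t}\leq\varepsilon/2\), \(h\geq8/\varepsilon\) and \(a\geq2^{t+3}t/\varepsilon\). Let \(c=2ha\) and \(\gamma=1/(6t+10)\), and take \(\eta\) from Lemma~\ref{lem:pattern}. Suppose that the algorithm exists. From a graph \(H\) and a constant \(q\), we construct an instance in time polynomial in \(|V(H)|\), where the exponent depends only on \(\varepsilon\). We may therefore first fix \(r\) by (K5) and then take \(q\) as large as needed. Color the vertices of \(H\) at random with \(q\) colors. A given \(q\)-clique receives distinct colors with constant probability.

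\emph{Positions and terminals.} For every \(h\)-element set of colors, layer \(i\) contains \(2^{i-1}\) positions that have this set as their \emph{type}. With \(m=\binom{q-1}{h-1}\), a color \(j\) occurs in the types of \(2^{i-1}m\) positions of layer \(i\). We place the pattern of Lemma~\ref{lem:pattern} on these positions and say that its slots have color \(j\). In total, every position owns \(c\) slots. Let \(p\) be the number of positions and \(B\) the number of slots in layer \(t\). Then \(p\leq B\) and
\begin{equation}\label{eq:count}
cp=(2-2^{1-t})B\geq(2-\varepsilon/2)B,\qquad hp\leq2^tqm.
\end{equation}
The \emph{scope} of a position is the union of its type and the scopes of all positions that own a parent of one of its slots. Its size is bounded in terms of \(\varepsilon\). A \emph{terminal} consists of a position and a clique of \(H\) with exactly one vertex of each color in the scope and no other vertices.

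For every slot \(\sigma\) of its position, a terminal \(y\) has a \emph{tube} \((y,\sigma)\). If \(\sigma\) has the parent \(\sigma'\), then restricting the clique of \(y\) gives a terminal \(y'\) at the owner of \(\sigma'\). We call \((y',\sigma')\) the parent of \((y,\sigma)\).

\emph{The graph.} Edges of cost \(2B\) are called \emph{protected}. Every tube is a path of length zero. A tube in layer \(t\) is a single edge of cost one. Any other tube is the concatenation of its children, where the two children belonging to the same terminal are consecutive. If it has no children, it is a single protected edge. The tubes of layer \(1\) are vertex-disjoint. The \emph{inner end} of a tube is the vertex it shares with its sibling from the same terminal; in layer \(1\), it is an arbitrary end.

Let \(n_0\geq\max\{16,g(B)^2\}\) be an integer exceeding the total number of terminals and tube vertices, and put \(\Gamma=16n_0^2\) and \(W=\Gamma^{t+1}\). Add a vertex \(s\) and a vertex for each terminal. All remaining edges are protected. For a terminal \(y\) in layer \(i\), we add
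\begin{itemize}
\item edges of length \(\Gamma^{i-1}\) from the inner end of each of its tubes to \(y\), and from the other end to \(s\),
\item an edge of length \(\Gamma^i\) from \(y\) to \(s\), and
\item \(W/\Gamma^i\) pendant vertices at distance zero from \(y\).
\end{itemize}
The vertex \(s\) receives \(W\) pendant vertices at distance zero. Of parallel edges we keep a shortest one. The protected edges connect every vertex to \(s\) within distance \(2\Gamma^t\), and \(n\leq n_0(W+1)\leq n_0^{3t+5}\). In particular, \(g(B)n^\gamma\leq n_0\).

Let \(b(F)<2B\). We say that \(F\) \emph{blocks} a terminal if it meets all of its tubes. An unblocked terminal in layer \(i\) is within distance \(2\Gamma^{i-1}\) of \(s\), so its pendant vertices can be served from \(s\) at a cost of at most \(2W/\Gamma\). If fewer than \(p\) terminals are blocked, the locator can open \(s\) and all blocked terminals. Hence
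\begin{equation}\label{eq:few}
\val(F)\leq\frac{4n_0W}{\Gamma}=\frac{W}{4n_0}\quad\text{if \(F\) blocks fewer than \(p\) terminals.}
\end{equation}

\emph{Case 1: \(H\) has a \(q\)-clique with distinct colors.} The clique defines one terminal at each position, and we call these terminals chosen. Delete the \(B\) tubes of the chosen terminals in layer \(t\). By induction on the layers, all chosen terminals are blocked.

Start at a chosen terminal \(y\) in layer \(i\) and use only edges shorter than \(\Gamma^i\). One can reach the pendant vertices of \(y\) and the parts of its tubes before the first deleted edge. All other edges leaving these parts belong to terminals of later layers and have length at least \(\Gamma^i\). Thus \(y\) has distance at least \(\Gamma^i\) from \(s\) and from all other terminals. The open balls of radius \(\Gamma^i/2\) around the chosen terminals and of radius \(1/2\) around \(s\) are therefore disjoint. One of these \(p+1\) balls contains no facility, so \(\OPT\geq W/2\). If the algorithm succeeds, its output has value at least \(W/(2n_0)\). By \eqref{eq:few}, it blocks at least \(p\) terminals.

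\emph{Case 2: \(H\) contains no \(K_{r,r}\).} Let \(F\) block a set \(\mathcal T\) of \(p\) terminals. We show that \(|F|>(2-\varepsilon)B\).

The \emph{own vertices} of a terminal are the \(h\) vertices of its clique whose colors lie in its type. A vertex of \(H\) is \emph{popular} if it is an own vertex of more than \(\eta m\) terminals in \(\mathcal T\). By \eqref{eq:count}, at most \(2^tq/\eta\) vertices are popular. By the Kővári--Sós--Turán theorem \cite{KST}, every subgraph on popular vertices has a vertex of degree \(\Ol(q^{1-1/r})\). For large \(q\), we can therefore order \(V(H)\) so that the popular vertices come last and each of them has at most \(\eta q/(2^th)\) later neighbors.

For a vertex \(z\) of color \(j\), let \(\mathcal T_z\) consist of the terminals in \(\mathcal T\) for which \(z\) is an own vertex, but not the last one. These terminals occupy at most \(\eta m\) positions. This is clear if \(z\) is not popular. Otherwise, their types contain \(j\) and the color of a later neighbor of \(z\), and two given colors occur together in at most \(2^tmh/q\) positions.

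Let \(\mathcal U_z\) be the set of the \(2a|\mathcal T_z|\) tubes of color \(j\) of the terminals in \(\mathcal T_z\). If two tubes share an edge, one descends from the other. They then have the same color, and their terminals have the same vertex of this color. Thus tubes from different sets \(\mathcal U_z\) are edge-disjoint.

We count the tubes in \(\mathcal U_z\) that have a proper descendant in \(\mathcal U_z\). For a slot \(\sigma\) of color \(j\), let \(n_\sigma\) be the number of terminals of \(\mathcal T_z\) at its owner, and let \(n'_\sigma\) be the maximum of these numbers over the proper descendants of \(\sigma\) (zero if there are none). The slot has fewer than \(2^t\) proper descendants, and every tube has only one ancestor per layer. So \(\sigma\) accounts for at most \(2^t\min\{n_\sigma,n'_\sigma\}\) of the counted tubes. Let \(S_l\) be the set of positions with at least \(l\) terminals of \(\mathcal T_z\). Applying Lemma~\ref{lem:pattern} to each \(S_l\) gives
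\[
\sum_\sigma\min\{n_\sigma,n'_\sigma\}\leq\sum_{l\geq1}2t|S_l|=2t|\mathcal T_z|.
\]
The tubes that were not counted are pairwise edge-disjoint, and \(F\) meets each of them. Since \(\sum_z|\mathcal T_z|=(h-1)p\), we obtain
\[
|F|\geq(2a-2^{t+1}t)(h-1)p\geq(1-\varepsilon/8)^2cp>(2-\varepsilon)B.
\]

The two cases can thus be distinguished by counting the terminals blocked by the output. Constantly many repetitions contradict (K5).
\end{proof}

\section{Interdicting a single region}\label{sec:region}
In this section, \(F\) is a set of at most \(B\) edges which is unknown to the algorithm. We want to reproduce its effect around a given vertex set. To this end, we list candidates for each edge of \(F\), in such a way that all candidates before the correct one are about as close to the given set as the correct one.

\subsection{Ranking the vertices}
A \emph{ranking} is a sequence of distinct vertices. If \(a\) occurs in a ranking \(\sigma\), then \(\sigma[a]\) denotes the set consisting of \(a\) and its predecessors.

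\begin{lemma}\label{lem:rank}
Let \(L\geq\delta>0\) with \(L/\delta\leq\poly(B)\). In randomized time \(\poly(|I|,B)\), one can turn a ranking \(\sigma\) into a ranking \(\tau\) with the following property. Let \(|F|\leq B\), let \(a\) occur in \(\sigma\), and let \(d_F(a,u)\leq L\). Then, with fair probability, \(u\) occurs in \(\tau\) and
\[
d_F(v,\sigma[a])\leq d_F(a,u)+\delta\qquad\text{for all }v\in\tau[u].
\]
\end{lemma}
\begin{proof}
Let \(Q\) be a shortest \(a\)--\(u\) path in \(G-F\), and apply (K3) with \(\delta_0=\delta/(4B+1)\). With probability at least \(1/2\), the path \(Q\) has at most \(J\) edges between clusters, for some \(J=\Ol(L\log n/\delta_0)\). Assume that this happens.

A cluster is \emph{faulty} if it contains both ends of an edge of \(F\). Removing \(F\) from the spanning trees of the faulty clusters leaves at most \(2B\) components. Follow \(Q\), and whenever one of these components is met, move inside it to its last vertex on \(Q\). This gives an \(a\)--\(u\) walk in \(G-F\). After adding trivial parts, it alternates between \(2B+1\) subpaths of \(Q\) and \(2B\) paths in cluster trees. Each of the subpaths has at most one edge inside a faulty cluster.

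Discard each cluster and each edge between clusters independently with probability \(1/(2J+2)\). With fair probability, all faulty clusters and all edges of \(F\) between clusters are discarded, while no other cluster or edge of \(Q\) is. Obtain \(G'\) from \(G\) by removing the discarded edges and, independently with probability \(1/2\), each edge inside a discarded cluster. With fair probability, \(G'\) avoids \(F\) and contains all \(2B+1\) subpaths. Assume this as well.

Starting with \(\sigma\), we change the ranking once for each part of the walk. We maintain the following invariant. If the walk has reached \(x\), then \(x\) occurs in the current ranking \(\pi\), and all of \(\pi[x]\) is within \(d_F\)-distance \(t\) of \(\sigma[a]\). Here \(t\) is the total length of the subpaths traversed so far plus \(\delta_0\) times the number of parts traversed. At the end, this is the claim. Let the next part lead from \(x\) to \(x'\).
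\begin{description}
\item[Case 1:] The part is a subpath of \(Q\). Guess its length, rounded up to a multiple \(L'\) of \(\delta_0\). The new ranking consists of all vertices within distance \(L'\) in \(G'\) of a vertex of \(\pi\), sorted by the first such vertex. It contains \(x'\), and all vertices up to \(x'\) are within distance \(L'\) of \(\pi[x]\) in \(G'\).
\item[Case 2:] The part is a tree path. Decompose every cluster tree by recursively removing centroids. Each of the \(\Ol(\log n)\) levels consists of disjoint subtrees, which we root at their centroids. Some subtree \(T\) contains \(x\) and \(x'\) and has its root on the path between them. Guess its level, and keep each subtree of this level with probability \(1/2\). With probability at least \(2^{-B-1}\), the tree \(T\) is kept and all other kept subtrees avoid \(F\). Sort the kept subtrees that meet \(\pi\) by their first vertex in \(\pi\). List the vertices of each in preorder, visiting the children of every vertex in random order.

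A subtree listed before \(T\) avoids \(F\) and meets \(\pi[x]\). It is therefore within \(d_F\)-distance \(\delta_0\) of \(\pi[x]\). Now consider a proper ancestor of \(x'\) in \(T\) at which \(s\) branches not leading to \(x'\) contain an edge of \(F\). The branch leading to \(x'\) precedes all of them with probability \(1/(s+1)\geq2^{-s}\). With probability at least \(2^{-B}\), this happens at all proper ancestors. Then all vertices of \(T\) up to \(x'\) lie in the component of the root in \(T-F\). This component contains \(x\) and has diameter at most \(\delta_0\).
\end{description}
Each of the \(4B+1\) steps preserves the invariant with fair probability.
\end{proof}

\subsection{Choosing the edges}
The next lemma separates a set \(A\) from a set \(Y\) and, at the same time, preserves prescribed distances inside \(A\). It pays for each relevant end of an edge of \(F\). This is the only place where the budget is doubled.

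\begin{lemma}\label{lem:local}
Let \(A,Y\subseteq V\), numbers \(R\geq\delta>0\) with \(R/\delta\leq\poly(B)\), and functions \(\lo\colon A\to(-\infty,R]\) and \(\hi\colon A\to[0,\infty)\) be given. In randomized time polynomial in the input and \(B\), one can compute \(F'\subseteq E\) with the following property. Suppose that \(b(F)\leq B\), \(d_F(A,Y)\geq3R\), and \(d_F(v,v')\geq\lo(v)-\hi(v')\) for all \(v,v'\in A\). Then, with fair probability,
\begin{gather*}
d_{F'}(A,Y)\geq R,\qquad d_{F'}(v,v')\geq\lo(v)-\hi(v')-\delta\quad\text{for all }v,v'\in A,\\
b(F')\leq\sum_{e\in F}b(e)\cdot\bigl|\{u\in e\colon d_F(u,A)<3R\}\bigr|.
\end{gather*}
\end{lemma}
\begin{proof}
Let \(\delta_0=\delta/(4B)\) and consider the unknown functions
\[
h_0(v)=\min\bigl\{2R,(3R-d_F(v,A))_+\bigr\},\qquad h_1(v)=\max_{a\in A}\bigl(\lo(a)-d_F(a,v)\bigr)_+.
\]
Both are \(1\)-Lipschitz with respect to \(d_F\). We have \(h_0=0\) on \(Y\) and \(h_0=2R\) on \(A\). Moreover, \(\lo\leq h_1\leq\hi\) on \(A\), and \(h_1\) vanishes wherever \(h_0\) does.

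View every edge as two opposite arcs. Let \(e_1,\dots,e_m\) be the arcs of \(F\) whose heads \(u_1,\dots,u_m\) satisfy \(h_0(u_j)>0\). Guess \(m\leq2B\), the costs \(b(e_j)\), and multiples \(t_{ij}\) of \(\delta_0\) with \(h_i(u_j)\leq t_{ij}<h_i(u_j)+\delta_0\) for \(i=0,1\).

\emph{Lists.} Rank \(A\) by nonincreasing \(\lo\). For each \(j\), apply Lemma~\ref{lem:rank} with \(L=3R\) and error \(\delta_0\) to obtain a ranking \(\tau_j\). With fair probability,
\begin{equation}\label{eq:dom}
h_i(v)\geq h_i(u_j)-\delta_0\qquad\text{for all }v\in\tau_j[u_j]\text{ and }i=0,1.
\end{equation}
If \(h_1(u_j)=0\), this follows by taking for \(a\) a vertex of \(A\) nearest to \(u_j\). Otherwise, take the vertex \(a\) attaining \(h_1(u_j)\). This gives \eqref{eq:dom} for \(i=1\). It also gives \(d_F(v,A)\leq R+\delta_0\), and hence \(h_0(v)\geq2R-\delta_0\).

Consider the arcs of cost \(b(e_j)\) whose heads occur in \(\tau_j\). Keep each with probability \(1/2\) and sort them by their heads. With fair probability, the resulting list \(\mathcal L_j\) contains \(e_j\) and no other arc of \(F\). From now on, assume that all of these events occur.

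\emph{Pruning.} We assign values to walks. For \(i=0\), a walk starts in \(Y\) with value zero. For \(i=1\), it starts at some \(s\in A\) with value \(\hi(s)\). Traversing an arc \(e\) adds \(\ell(e)\). Afterwards, for every \(j\) with \(e\in\mathcal L_j\), the value is raised to \(t_{ij}\) if it is smaller. Let \(U_i(v)\) be the least value of a walk ending in \(v\). It can be computed by Dijkstra's algorithm.

As long as \(e_j\in\mathcal L_j\) for all \(j\), we have \(U_i\geq h_i\). Indeed, the value of a walk is at least \(h_i\) at its start. An arc outside \(F\) preserves this, since \(h_i\) is Lipschitz. An arc \(e_j\) preserves it, since \(t_{ij}\geq h_i(u_j)\). Any other arc of \(F\) ends where \(h_i=0\).

Apply the following rule as long as it changes a list, and recompute \(U_0\) and \(U_1\) each time.
\begin{quote}
If an arc \(e=(v,u)\) of \(\mathcal L_j\) satisfies \(U_i(v)+\ell(e)<t_{ij}-2\delta_0\) for some \(i\), remove all arcs after \(e\) from \(\mathcal L_j\).
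\end{quote}
The rule never removes \(e_j\). Otherwise \(e\) precedes \(e_j\) and is not an arc of \(F\), so \(h_i(u)\leq U_i(v)+\ell(e)<h_i(u_j)-\delta_0\), which contradicts \eqref{eq:dom}.

Finally, let \(F'\) consist of the edges of the last arcs of the lists. Then \(b(F')\leq\sum_jb(e_j)\), which is the claimed bound. A walk in \(G-F'\) uses no last arc. As the rule no longer applies, each raise along this walk is at most \(2\delta_0\). Values never decrease, so every \(j\) causes at most one raise. The final value is thus at most the initial value plus the length of the walk plus \(2\delta_0m\leq\delta\). It is also at least \(h_i\) at the end of the walk. For \(i=0\), this gives \(d_{F'}(A,Y)\geq2R-\delta\geq R\). For \(i=1\), it gives the bound inside \(A\).
\end{proof}

\section{Interdicting a general graph}\label{sec:general}
\begin{theorem}\label{thm:main}
There is a randomized algorithm with running time \(2^{\poly(B)}|I|^{\Ol(1)}\) which, for every instance of the \(p\)-median location interdiction problem, returns a set \(F\) with \(b(F)\leq2B\) such that, with probability at least \(1/2\),
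\[
\val(F)\geq\OPT/\Ol(\log B).
\]
On graphs excluding a fixed minor, \(\Ol(\log B)\) can be replaced by a constant.
\end{theorem}

We first show that the damage done by an optimal strategy is witnessed by well-separated sets, each with little demand around it. We then search for such sets one at a time and pack them. Throughout, \(\beta\) is a padding parameter for sets of at most \(2B\) vertices in subgraphs of \(G\), and \(\alpha=4\cdot10^5\beta\). By (K4), we can take \(\beta=\Ol(\log B)\) in general and \(\beta=\Ol(1)\) for an excluded minor.

\subsection{A lower bound for the locator}
Suppose that the locator pays a price \(\lambda\) per facility. A set that is far from all other sets then receives no facility, one facility, or at least two. These are the three terms of the minimum in the following lemma.

\begin{lemma}\label{lem:cert}
Let \((P,d)\) be a metric space with at most \(p+B\) points, positive integer weights \(w\) and optimal \(p\)-median value \(\Phi>0\). Suppose that all subsets of at most \(2B\) points have padding \(\beta\). Then there are a power of two \(\lambda\in[\Phi/(2B\alpha),\Phi]\) and a family \(\mathcal S\) of disjoint nonempty sets \(S\subseteq P\), each with a power of two \(R_S\) and a \(1\)-Lipschitz function \(\varphi_S\colon S\to[0,R_S/2]\), such that the following holds.
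\begin{enumerate}
\item[(a)] \(d(S,S')\geq20\max\{R_S,R_{S'}\}\) for distinct \(S,S'\in\mathcal S\).
\item[(b)] \(\diam S\leq\alpha R_S\). At most \(2B+1\) points \(u\) have \(d(u,S)\leq\diam S+20R_S\), and each of them satisfies \(w(u)R_S\leq\alpha\lambda\).
\item[(c)] All but at most \(2B\) sets are \emph{simple}. This means that \(S=\{x\}\), that \(R_S\) is the least power of two with \(w(x)R_S\geq2\lambda\), and that \(d(x,P\setminus\{x\})\geq20R_S\).
\item[(d)] \(\sum_{S\in\mathcal S}\mu(S)\geq p\lambda+\max\{\lambda/2,\Phi/(2\alpha)\}\), where
\begin{align*}
\mu(S)&=\min\bigl\{w(S)R_S/2,\ \lambda+\nu(S),\ 2\lambda\bigr\},\\
\nu(S)&=\frac1{2w(S)}\sum_{u,v\in S}w(u)w(v)\,|\varphi_S(u)-\varphi_S(v)|.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The price.} Let \(\psi\) be the lower convex envelope of the optimal \(q\)-median values for \(q=1,\dots,|P|\). By (K2), \(\Phi/2\leq\psi(p)\leq\Phi\). Since \(\psi(|P|)=0\), the slope \(\Lambda=\psi(p)-\psi(p+1)\) lies in \([\Phi/(2B),\Phi]\). By convexity,
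\begin{equation}\label{eq:tangent}
\cost(Z)\geq\Phi/2+(p-|Z|)\Lambda\qquad\text{for all nonempty }Z\subseteq P.
\end{equation}
Choose \(\alpha'\in[\alpha/2,\alpha]\) such that \(\lambda=\Lambda/\alpha'\) is a power of two, and put \(\eta=\Lambda/1000\geq200\lambda\).

Call \(x\) \emph{isolated} if \(w(x)d(x,P\setminus\{x\})\geq\Lambda/2\). We claim that at most \(2B\) points are not isolated. The function \(\cost(Z)+\Lambda|Z|\) has a minimizer \(Z^*\) with \(|Z^*|>p\). Assign each of the fewer than \(B\) other points to a nearest point of \(Z^*\). If nothing is assigned to \(x\in Z^*\), then \(w(x)d(x,Z^*\setminus\{x\})\geq\Lambda\) by minimality. Moreover, \(d(x,Z^*\setminus\{x\})\leq2d(x,v)\) for every \(v\notin Z^*\). So \(x\) is isolated, and the claim follows.

\emph{Balls.} Let \(r(v)\) be the least \(r\) with \(r\cdot w(\Ball(v,r))\geq\eta\), where balls are closed. Then \(w(v)r(v)\leq\eta\). Scan the points by nondecreasing \(r\), and add \(v\) to a set \(X\) unless \(X\) already has a point within distance \(10r(v)\). Distinct \(x,x'\in X\) satisfy \(d(x,x')>10\max\{r(x),r(x')\}\). For every \(v\), there is an \(x\in X\) with \(r(x)\leq r(v)\) and \(d(v,x)\leq10r(v)\). An isolated point \(x\) has \(r(x)=\eta/w(x)\) and distance at least \(500r(x)\) from all other points, so it belongs to \(X\).

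For \(x\in X\), let \(U_x=\Ball(x,2r(x))\), and let \(z_x\in U_x\) be a \(1\)-median of \(U_x\). Put \(Z=\{z_x\colon x\in X\}\), \(D(v)=d(v,Z)\), and \(C(T)=\sum_{v\in T}w(v)D(v)\). We have
\begin{equation}\label{eq:balls}
D(v)\leq12r(v),\qquad d(U_x,U_{x'})>6\max\{r(x),r(x')\}\quad\text{for }x\neq x'.
\end{equation}
In particular, \(D(v)=d(v,z_x)\) on \(U_x\). Points with \(D(v)>0\) are not isolated.

A \emph{ball set} is one of the sets \(\Ball(x,r(x))\) and \(U_x\) with \(x\in X\). If \(x\) is isolated, we choose \(R_S\) as in (c). Then \(R_S<4\lambda/w(x)\leq r(x)/20\), the set is simple, and \(\mu(S)=\lambda\). Otherwise, let \(R_S\) be the largest power of two that is at most \(r(x)/20\). Then \(w(S)R_S/2\geq\eta/80\geq2\lambda\). Unless stated otherwise, \(\varphi_S=0\).

\emph{Groups.} Let \(T\subseteq P\). Divide its points with \(D(v)>0\) into the classes \(2^i\leq D(v)<2^{i+1}\). Keep either the even or the odd \(i\), so that at least half of \(C(T)\) remains. In class \(i\), apply the padding property with \(\Delta=2^i/24\). We call the resulting sets the \emph{groups} of \(T\). For a group \(g\) in class \(i\), let \(D_g=2^i\) and \(\rho_g=D_g/(24\beta)\). Then
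\begin{equation}\label{eq:groups}
d(g,g')\geq\max\{\rho_g,\rho_{g'}\}\quad\text{for }g\neq g',\qquad\sum_gw(g)D_g\geq C(T)/8.
\end{equation}
For \(v\in g\), we have \(\diam g\leq D_g/24<r(v)\) by \eqref{eq:balls}, and hence \(w(g)D_g<24\eta\leq\Lambda/32\). Let \(R_g\) be the largest power of two that is at most \(\rho_g/20\). Both \(w(g)R_g/2\) and \(\lambda\) are at least \(32w(g)D_g/\alpha'\). Therefore
\begin{equation}\label{eq:groupvalue}
\sum_g\mu(g)\geq4C(T)/\alpha'.
\end{equation}

\emph{The family.} We construct \(\mathcal S\) with \(\sum_S\mu(S)\geq|X|\lambda+C(P)/\alpha'\). By \eqref{eq:tangent}, this is at least \(p\lambda+\Phi/(2\alpha')\), which proves (d). Let \(T_0\) be the set of points outside all \(U_x\).
\begin{description}
\item[Case 1:] \(C(T_0)\geq C(P)/2\). Take all sets \(\Ball(x,r(x))\) and the groups of \(T_0\). Every ball contributes \(\lambda\), and \eqref{eq:groupvalue} gives the rest. A point \(v\in T_0\) has distance at least \(d(v,x)/2\geq\max\{r(x),D(v)/4\}\) from \(\Ball(x,r(x))\). Together with \eqref{eq:balls} and \eqref{eq:groups}, this proves (a).
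\item[Case 2:] \(\sum_xC(U_x)\geq C(P)/2\). Inside each \(U_x\), we choose sets of total value at least \(\lambda+2C(U_x)/\alpha'\). If \(C(U_x)\geq\Lambda/2\), the groups of \(U_x\) suffice by \eqref{eq:groupvalue}. Otherwise we take \(S=U_x\), and it is enough to find \(\varphi_S\) with \(\nu(S)\geq2C(U_x)/\alpha'\).

For the groups \(g\) of \(U_x\), the functions \(f_g(v)=(\rho_g/20-d(v,g))_+\) on \(U_x\) have disjoint supports and are bounded by \(r(x)/120\leq R_S/2\). Each support carries at most two thirds of \(w(U_x)\). To see this, move the median \(z_x\) to a point \(u\in g\). The support lies within distance \(d(u,z_x)/4\) of \(u\), so its points gain at least \(d(u,z_x)/2\), while all other points lose at most \(d(u,z_x)\).

Let \(\varphi_S\) be the sum of a uniformly random subset of the \(f_g\). It is \(1\)-Lipschitz. For \(u\in g\) and \(v\) outside the support of \(f_g\), the expectation of \(|\varphi_S(u)-\varphi_S(v)|\) is at least \(\rho_g/40\). For some subset, we thus have
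\[
\nu(S)\geq\sum_g\frac{w(g)\rho_g}{240}\geq\frac{C(U_x)}{46080\,\beta}\geq\frac{2C(U_x)}{\alpha'}.
\]
Every set chosen inside \(U_x\) has \(R_S\leq r(x)/20\). So (a) follows from \eqref{eq:balls} and \eqref{eq:groups}.
\end{description}
Sets that are not simple contain no isolated point, which gives (c). The diameter bound in (b) is immediate from the choice of the radii. Now let \(d(u,S)\leq\diam S+20R_S\). If \(S\) is a group \(g\), then \(D(u)\geq11D_g/12\). So \(u\) is not isolated, and \(r(u)\geq R_S\) by \eqref{eq:balls}. If \(S\) is a ball set around \(x\), then \(d(u,x)\leq7r(x)\). So \(u=x\) or \(u\) is not isolated. If moreover \(r(u)<r(x)\), then some \(x'\in X\setminus\{x\}\) is within distance \(10r(u)\) of \(u\), and \(10r(x)<7r(x)+10r(u)\). Again \(r(u)\geq R_S\). In all cases \(w(u)R_S\leq\eta\leq\alpha\lambda\), which proves (b).
\end{proof}

\subsection{Regions}
We now define a counterpart of the sets \(S\) that an algorithm can search for. Assume that \(\OPT\) is finite. By (K2), compute a constant-factor approximate \(p\)-median \(X_0\) of \(G\) with \(|X_0|=p\), together with a shortest path forest that has one tree \(T_x\) for each root \(x\in X_0\). Let \(\dep(v)\) be the distance from \(v\) to its root, and let \(c_0=\sum_v\dep(v)\).

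Fix a power of two \(\lambda\). Let \(\theta\) be the largest power of two that is at most \(\lambda/(10^4B^3)\), and put
\[
K=6B,\qquad M=\bigl\lceil(2B+1)(\alpha\lambda/\theta+2B+2)\bigr\rceil,\qquad\kappa=100K(K+M)M\alpha.
\]
These three numbers are at most \(\poly(B)\). A \emph{scale} is a power of two \(R\in[\theta/n,\alpha\lambda]\). At scale \(R\), we cut a fixed preorder of each tree into consecutive \emph{blocks} of \(\max\{1,\theta/R\}\) vertices, where the last block of a tree may be shorter. A vertex is \emph{shallow} if \(\dep(v)\leq R\). The \emph{core} of a block is the set of its shallow vertices.

A \emph{region} \(\xi\) consists of a scale \(R\), sets \(\emptyset\neq A\subseteq N\subseteq N^+\) of shallow vertices, and an edge set \(F_\xi\), such that
\begin{itemize}
\item \(N\) is a union of at most \(M\) cores, and \(|N^+\setminus N|\leq2B\theta/R\), and
\item \(d_{F_\xi}(v,A)\geq R\) for every shallow vertex \(v\notin N^+\).
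\end{itemize}
Its cost is \(b(F_\xi)\). Its value is \(\mu(\xi)=\min\{|A|R/2,\ \lambda+\nu(\xi),\ 2\lambda\}\), where
\[
\nu(\xi)=\min_{z\in V}\sum_{v\in A}\min\{d_{F_\xi}(v,z),R/2\}.
\]
Two regions \emph{conflict} if their sets \(N\) intersect and their scales differ by a factor of at most \(\kappa\).

Some regions exist without any interdiction. Let \(R_x\) be the least power of two with \(|T_x|R_x\geq2\lambda\). Suppose that \(x\) has distance at least \(3R_x\) in \(G\) from all other roots. Then the shallow vertices of \(T_x\) form a region of scale \(R_x\) with \(A=N=N^+\) and \(F_\xi=\emptyset\). We call these the \emph{base regions}. No two of them conflict.

\begin{lemma}\label{lem:sound}
Let \(\Xi\) be a conflict-free family consisting of base regions and at most \(K\) further regions, and let \(F=\bigcup_{\xi\in\Xi}F_\xi\). Then
\[
\val(F)\geq\sum_{\xi\in\Xi}\mu(\xi)-p\lambda-\lambda/100.
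\]
\end{lemma}
\begin{proof}
Obtain \(A'_\xi\) from \(A_\xi\) by removing \(N^+_{\xi'}\) for all other regions \(\xi'\in\Xi\) with \(R_{\xi'}\geq R_\xi\). A vertex that is shallow at one scale is shallow at all larger scales. Hence \(d_F(A'_\xi,A'_{\xi'})\geq\max\{R_\xi,R_{\xi'}\}\) for \(\xi\neq\xi'\), and the open \(R_\xi/2\)-neighborhoods of the sets \(A'_\xi\) in \(G-F\) are disjoint.

Let \(X\) be a solution of the locator with \(q_\xi\) facilities in the neighborhood of \(A'_\xi\). Distinguishing \(q_\xi=0\), \(q_\xi=1\) and \(q_\xi\geq2\), we get
\[
\lambda q_\xi+\sum_{v\in A'_\xi}d_F(v,X)\geq\mu(\xi)-|A_\xi\setminus A'_\xi|\,R_\xi/2.
\]
Since \(\sum_\xi q_\xi\leq p\), it remains to bound the sum of the last terms by \(\lambda/100\).

Every vertex lies in at most \(K+1\) sets \(A_\xi\). So the sets \(N^+_{\xi'}\setminus N_{\xi'}\) account for at most \(K(K+1)B\theta\leq\lambda/200\). The set \(N\) of a region meets at most \(M\) trees, so there are at most \(K(K+M)\) pairs of regions whose sets \(N\) intersect. For such a pair with \(R_{\xi'}\geq R_\xi\), the absence of a conflict gives \(R_{\xi'}>\kappa R_\xi\). The pair thus accounts for at most \(|N_{\xi'}|R_\xi/2\leq M\alpha\lambda/(2\kappa)\). All pairs together account for at most \(\lambda/200\).
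\end{proof}

\subsection{The algorithm}
To \emph{draw a neighbor} of a block with nonempty core at scale \(R\), we apply Lemma~\ref{lem:rank} with \(L=(\alpha+10)R\) and \(\delta=R\) to a ranking consisting of one vertex of this core. We sort the blocks whose cores meet the new ranking by their first core vertex in it, and pick one of the first \(M\) at random. For given \(\lambda\), one \emph{trial} consists of the following steps.
\begin{enumerate}
\item At every scale, every block with nonempty core draws a neighbor. This defines a map on these blocks. Its cycles are disjoint.
\item For every cycle with at most \(M\) blocks, let \(N\) be the union of their cores. Guess a number between \(0\) and \(2B\), draw this many further neighbors of one block of the cycle, and add their cores to obtain \(N^+\). Guess a subset of the blocks of the cycle, and let \(A\) be the union of their cores.
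\item Let \(\delta=R/(2M)\). For each block of \(A\), guess a multiple \(s\in[0,R/2]\) of \(\delta\), and put \(\lo(v)=s-\dep(v)\) and \(\hi(v)=s+\delta+\dep(v)\) on its core. Apply Lemma~\ref{lem:local}, where \(Y\) is the set of shallow vertices outside \(N^+\). If the result is a region, call it \emph{new}.
\item Keep each new region with probability \(1/2\), and form the conflict graph of the kept regions and the base regions. A component is \emph{admissible} if no two of its new regions conflict. Starting from the family of all base regions, we may exchange the base regions of an admissible component for its new regions. By dynamic programming, choose exchanges that maximize the total value, subject to a total cost of at most \(2B\) and at most \(K\) new regions. Return the union of the sets \(F_\xi\) of the resulting family.
\end{enumerate}
A trial takes time \(\poly(|I|,B)\). Its output costs at most \(2B\), and its family satisfies the assumptions of Lemma~\ref{lem:sound}.

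\begin{proof}[Proof of Theorem~\ref{thm:main}]
First apply (K1). If the resulting set costs at most \(2B\), return it, since its value is infinite. Otherwise, \(\OPT\) is finite. For every power of two \(\lambda\) between \(1/(2B\alpha)\) and \(n\sum_e\ell(e)\), we run \(2^{\poly(B)}n\) trials. We estimate the values of all outputs and of the empty set by (K2), and return the best of these sets.

If \(c_0\geq\OPT/(20\alpha)\), then every \(F\) has \(\val(F)\geq\val(\emptyset)=\Omega(\OPT/\alpha)\). So let \(c_0<\OPT/(20\alpha)\). It suffices to show that, for some \(\lambda\), a trial achieves the value \(\OPT/(3\alpha)\) with fair probability.

Let \(F^*\) be optimal. In this proof, distances refer to \(G-F^*\) unless stated otherwise. Removing \(F^*\) breaks the forest into at most \(p+B\) \emph{pieces}. Let \(P\) be the set of their top vertices, weighted by the sizes of the pieces, with infinite distances replaced by a sufficiently large number. Every vertex \(v\) is within distance \(\dep(v)\) of the top of its piece. The \(p\)-median value \(\Phi\) of \(P\) is therefore a positive integer with \(\OPT-c_0\leq\Phi\leq n\sum_e\ell(e)\). Take \(\lambda\) and \(\mathcal S\) from Lemma~\ref{lem:cert}. Let \(c_0(S)\) be the total depth of the vertices in the pieces of \(S\). We associate \emph{target regions} with the sets \(S\).

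\emph{Untouched sets.} A simple set \(S=\{x\}\) is \emph{untouched} if its piece is the whole tree \(T_x\) and all ends of edges in \(F^*\) have distance at least \(3R_S\) from \(x\). Then \(R_S=R_x\), and every path in \(G\) that starts in \(x\) and is shorter than \(3R_x\) avoids \(F^*\). By (c), the tree \(T_x\) has a base region. Its value is at least \(\mu(S)-c_0(S)/2\), and we take it as the target of \(S\).

At most \(2B\) sets are not simple, at most \(2B\) pieces are not whole trees, and by (a) at most \(2B\) sets are close to an end of an edge in \(F^*\). So at most \(K\) sets remain.

\emph{The remaining sets.} Let \(S\) be one of them and \(R=R_S\). We show that, with fair probability, steps 1--3 produce a region \(\xi\) with
\begin{equation}\label{eq:target}
\mu(\xi)\geq\mu(S)-2c_0(S)-(B+1)\theta.
\end{equation}
If the right-hand side is not positive, \(S\) needs no target. We may thus assume that \(R\geq\theta/n\). By (b), \(R\) is a scale.

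A block is \emph{split} if it meets two pieces. The subtree below an edge is an interval of the preorder, so at most \(2B\) blocks are split. Each of them has at most \(\theta/R\) vertices. A block is \emph{near} if its core has a vertex at distance less than \(4R\) from \(S\). Define
\begin{itemize}
\item \(N^+\) as the union of the cores of all near blocks,
\item \(N\) as the union of the cores of all near blocks that are not split, and
\item \(A\) as the union of the cores of all blocks contained in a piece of \(S\).
\end{itemize}
All of \(A\) is within distance \(R\) of \(S\), and all of \(N\) is within distance \(6R\). A vertex in a piece of \(S\) belongs to \(A\) unless it is not shallow or lies in a split block. Hence
\begin{equation}\label{eq:lost}
(w(S)-|A|)R/2\leq c_0(S)/2+B\theta.
\end{equation}
In particular, \(A\neq\emptyset\) if the right-hand side of \eqref{eq:target} is positive.

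Draw a neighbor of a block of \(N\), and let \(u\) be a shallow vertex at distance less than \(4R\) from \(S\). The distance from the starting vertex to \(u\) is at most \(\diam S+10R\leq L\). With fair probability, \(u\) is ranked and all vertices up to \(u\) are within distance \(\diam S+17R\) of \(S\). The shallow ones among them lie in pieces whose tops are within distance \(\diam S+18R\) of \(S\). By (b), these are at most \(2B+1\) pieces with at most \(\alpha\lambda/R\) vertices each. Every piece consists of at most \(B+1\) intervals of the preorder, so these pieces meet at most \(M\) blocks. Consequently, there are at most \(M\) near blocks, and each of them is drawn with fair probability. With fair probability, the blocks of \(N\) therefore form a cycle in step 1, and step 2 produces \(N^+\) and \(A\).

For \(v\in A\), let \(\varphi(v)\) be the value of \(\varphi_S\) at the top of its piece. Suppose that step 3 guesses these values, rounded down to multiples of \(\delta\). Since \(\varphi_S\) is Lipschitz, \(d_{F^*}(v,v')\geq\lo(v)-\hi(v')\) on \(A\). Moreover, \(d_{F^*}(A,Y)\geq3R\). With fair probability, Lemma~\ref{lem:local} thus yields a region \(\xi\) with
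\[
\min\{d_{F_\xi}(v,v'),R/2\}\geq|\varphi(v)-\varphi(v')|-\dep(v)-\dep(v')-3\delta
\]
for all \(v,v'\in A\). By the triangle inequality, the sum of the left-hand sides over all ordered pairs is at most \(2|A|\nu(\xi)\). The sum of the terms \(|\varphi(v)-\varphi(v')|\) is at least \(2w(S)\bigl(\nu(S)-(w(S)-|A|)R/2\bigr)\). As \(|A|\leq w(S)\), we obtain
\[
\nu(\xi)\geq\nu(S)-(w(S)-|A|)R/2-c_0(S)-3\delta|A|/2.
\]
By (b), \(|A|\leq M\theta/R\), so the last term is at most \(\theta\). Together with \eqref{eq:lost}, this proves \eqref{eq:target}. We take \(\xi\) as the target of \(S\).

\emph{Packing the targets.} By (a), the sets \(N\) of all targets are disjoint. Hence no two targets conflict, and different targets depend on independent random choices. All of them are produced with fair probability. In Lemma~\ref{lem:local}, the target of \(S\) pays only for ends of edges of \(F^*\) within distance \(4R_S\) of \(S\). By (a), each end is paid for at most once. The total cost of the targets is thus at most \(2b(F^*)\leq2B\).

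The conflict graph of all new regions and base regions has maximum degree \(\poly(B)\). Indeed, a set \(N\) meets at most \(M\) trees and at most \(M\kappa\) blocks at each of the \(\Ol(\log\kappa)\) relevant scales, and new regions of equal scale have disjoint sets \(N\). With fair probability, step 4 therefore keeps all new targets and drops every other new region within distance two of them in this graph. Since base regions are not adjacent to each other, a component containing a new target then contains no new regions other than targets. It is admissible, and none of its base regions is a target. Exchanging exactly these components is feasible and gives a family containing all targets.

Values of regions are nonnegative, and \(K(B+1)\theta\leq\lambda/100\). So the family chosen in step 4 has total value at least \(\sum_S\mu(S)-2c_0-\lambda/100\). By Lemma~\ref{lem:sound} and (d), the output \(F\) satisfies
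\[
\val(F)\geq\max\Bigl\{\frac\lambda2,\frac\Phi{2\alpha}\Bigr\}-\frac\lambda{50}-2c_0\geq\frac{12\,\Phi}{25\,\alpha}-2c_0\geq\frac{\OPT}{3\alpha}.
\]
Since \(\alpha=\Ol(\beta)\), both statements of the theorem follow.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that, with twice the budget, \(p\)-median location interdiction can be approximated within a factor \(\Ol(\log B)\) on all undirected graphs in randomized fixed-parameter time. On graphs excluding a fixed minor, the factor is constant. Under randomized Gap-ETH, every smaller constant multiple of the budget leaves a polynomial approximation gap on general graphs.

It remains open whether a constant factor is possible on all graphs with budget \(2B\). Our hard instances are not planar, so a smaller budget may suffice on planar networks. It would also be interesting to know whether the same threshold governs other location objectives, such as the \(p\)-center objective, where only one distance scale matters.

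\begin{thebibliography}{99}
\bibitem{BGV} M.~O. Ball, B.~L. Golden, R.~V. Vohra. Finding the most vital arcs in a network. \textit{Oper. Res. Lett.} 8, 1989.
\bibitem{Ba} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \textit{FOCS}, 1996.
\bibitem{BTV} C.~Bazgan, S.~Toubaline, D.~Vanderpooten. Complexity of determining the most vital elements for the \(p\)-median and \(p\)-center location problems. \textit{J. Comb. Optim.} 25, 2013.
\bibitem{CCC} L.~Cai, S.~M. Chan, S.~O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. \textit{IWPEC}, 2006.
\bibitem{CKR} G.~C\u{a}linescu, H.~Karloff, Y.~Rabani. Approximation algorithms for the 0-extension problem. \textit{SIAM J. Comput.} 34, 2004.
\bibitem{CCK} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, L.~Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. \textit{FOCS}, 2017. Full version: arXiv:1708.04218.
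\bibitem{CSM} R.~L. Church, M.~P. Scaparra, R.~S. Middleton. Identifying critical infrastructure: the median and covering facility interdiction problems. \textit{Ann. Assoc. Am. Geogr.} 94, 2004.
\bibitem{FT} J.~Fakcharoenphol, K.~Talwar. An improved decomposition theorem for graphs excluding a fixed minor. \textit{APPROX}, 2003.
\bibitem{Fr} N.~Fröhlich. \textit{Facility location planning and network interdiction}. Dissertation, TU Kaiserslautern, 2021.
\bibitem{FR} N.~Fröhlich, S.~Ruzika. Interdicting facilities in tree networks. \textit{TOP} 30, 2022.
\bibitem{GT} P.~A. Golovach, D.~M. Thilikos. Paths of bounded length and their cuts: parameterized complexity and algorithms. \textit{Discrete Optim.} 8, 2011.
\bibitem{JV} K.~Jain, V.~V. Vazirani. Approximation algorithms for metric facility location and \(k\)-median problems using the primal-dual schema and Lagrangian relaxation. \textit{J. ACM} 48, 2001.
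\bibitem{KH} O.~Kariv, S.~L. Hakimi. An algorithmic approach to network location problems. II: The \(p\)-medians. \textit{SIAM J. Appl. Math.} 37, 1979.
\bibitem{KT} K.~Kawarabayashi, M.~Thorup. The minimum \(k\)-way cut of bounded size is fixed-parameter tractable. \textit{FOCS}, 2011.
\bibitem{KKPW} E.~J. Kim, S.~Kratsch, M.~Pilipczuk, M.~Wahlström. Directed flow-augmentation. \textit{STOC}, 2022.
\bibitem{KPR} P.~Klein, S.~A. Plotkin, S.~Rao. Excluded minors, network decomposition, and multicommodity flow. \textit{STOC}, 1993.
\bibitem{KST} T.~Kővári, V.~T. Sós, P.~Turán. On a problem of K.~Zarankiewicz. \textit{Colloq. Math.} 3, 1954.
\bibitem{Le} L.~Leiß. \textit{Parametric and interdiction variants of center and median problems on networks}. Dissertation, RPTU Kaiserslautern-Landau, 2025.
\bibitem{LHSSR} L.~Leiß, T.~Heller, L.~Schäfer, M.~Streicher, S.~Ruzika. \(p\)-median location interdiction on trees. arXiv:2301.13723, 2023.
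\bibitem{MP} R.~R. Mettu, C.~G. Plaxton. The online median problem. \textit{SIAM J. Comput.} 32, 2003.
\bibitem{Ra} Y.~Rabinovich. On average distortion of embedding metrics into the line and into \(L_1\). \textit{STOC}, 2003.
\bibitem{SV} H.~Saran, V.~V. Vazirani. Finding \(k\) cuts within twice the optimal. \textit{SIAM J. Comput.} 24, 1995.
\bibitem{SS} J.~C. Smith, Y.~Song. A survey of network interdiction models and algorithms. \textit{European J. Oper. Res.} 283, 2020.
\bibitem{WY} O.~Weimann, R.~Yuster. Replacement paths and distance sensitivity oracles via fast matrix multiplication. \textit{ACM Trans. Algorithms} 9, 2013.
\end{thebibliography}

\end{document}
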